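# PAC Reinforcement Learning for Predictive State Representations without Core Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning in Predictive State Representations (PSRs) with a realizable model class. The PAC theorem of Zhan, Uehara, Sun and Lee, like its later refinements, needs a known and well-conditioned set of core tests at every step. We replace this requirement by a weaker condition, *lock-freeness*, which needs neither core tests nor an exploratory policy. Our algorithm discovers informative histories and tests together by bisecting the horizon. When core tests are given, it matches the best known rate up to logarithmic factors. When they are not, it uses $M^{O(\log M)}$ episodes, where $M$ bounds the problem parameters, while the earlier general bounds can be exponential. A matching $M^{\Omega(\log M)}$ lower bound shows that the minimax sample complexity of lock-free PSRs is quasi-polynomial. As an application, we learn POMDPs whose state can be decoded only intermittently, with failures that may depend on the hidden transition.

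## 1 Introduction

Partial observability makes exploration hard. A hidden combination lock with two states already costs exponentially many episodes (Krishnamurthy et al., 2016), so positive results rest on conditions that exclude such locks. The broadest of these are stated for PSRs (Littman et al., 2001). A PSR describes a system through the low-rank matrix of probabilities of futures given histories. Every finite partially observable Markov decision process (POMDP) is a PSR.

Zhan et al. (2022) gave the first polynomial bound for learning a near-optimal policy in a PSR. Chen et al. (2022) sharpened it to the best rate we know of. Both works hand the learner, at every step, a list of experiments whose outcome probabilities determine the predictive state. These *core tests* rule out locks. They also rule out systems in which informative experiments are unknown but could be found by trial. We therefore ask:

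> How many episodes are needed to learn a PSR that contains no lock, when the informative experiments are not given?

| | $\alpha$-regular PSRs | Lock-free PSRs |
|---|---|---|
| Zhan et al. (2022) | $d^4A^4U^9H^6/\alpha^6$ | can be $2^{\Omega(H)}$ |
| Chen et al. (2022) | $dAU^2H^2/\alpha^2$ | can be $2^{\Omega(H)}$ |
| This paper | $dAU^2H^2/\alpha^2$ | $M^{\Theta(\log M)}$ |

*Table 1. Sample complexity with total reward in $[0,1]$. Here $d$ is the rank, $A$ the number of actions, $H$ the horizon and $U$ the number of core action sequences. The middle column omits $1/\epsilon^2$, the entropy of the model class and logarithms.*

**Contributions.**

1. We prove a PAC bound under lock-freeness. The regularity assumption of Zhan et al. implies this condition, and the lock-freeness constant can be exponentially smaller than their $U/\alpha$.

   **Theorem (Informal).** *Suppose every step is $\Lambda$-lock-free, and at most $w$ consecutive steps lack known core tests with condition number $\Lambda$. Then an $\epsilon$-optimal policy can be learned from*
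   $$\big(\Lambda AdH\log(2\beta/\epsilon)\big)^{O(\log(w+2))}\cdot\beta/\epsilon^2$$
   *episodes, where $\beta$ is the entropy of the model class.*

2. We show that a logarithmic exponent is necessary, and we determine its leading constant in $\Lambda$.

3. We apply the theorem to intermittently decodable POMDPs. This class contains families in which a hidden direction is neither revealed nor covered by any policy fixed in advance.

**Notations.** We write $[n]=\{1,\dots,n\}$. Absolute values of vectors and inequalities between vectors are entrywise. The letter $c$ denotes absolute constants.

**Organization.** Sections 2 and 3 give the setting and the algorithm. Section 4 states both bounds, Section 5 proves the upper bound, and Section 6 treats examples. The appendices prove two auxiliary lemmas and the lower bound.

### 1.1 Related Work

**Discovering tests and histories.** Growing the rows and columns of a Hankel matrix together goes back to Angluin (1987). James and Singh (2004) did so for PSRs. Mahajan et al. (2023) and Liu and Moitra (2024) obtain polynomial guarantees for uncontrolled low-rank processes. They may condition on arbitrary histories, whereas we must reach histories by acting.

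**Provably efficient RL for POMDPs and PSRs.** Liu et al. (2022a) introduced optimistic maximum likelihood for revealing POMDPs. The conditioning assumption of Zhan et al. was relaxed by Chen et al. (2022), Liu et al. (2022b) and Zhong et al. (2022), and Huang et al. (2023) gave a bonus-based algorithm. These PSR guarantees all use known core action sequences. Zhang and Jiang (2025) evaluate policies offline under coverage together with a revealing condition. The closest algorithm to ours is that of Kwon et al. (2024). They concatenate segments of earlier policies to learn latent MDPs without core tests, at a cost exponential in the number of contexts.

## 2 Preliminaries

### 2.1 Predictive State Representations

An episode is a sequence $(o_1,a_1,\dots,o_H,a_H)$ with $H\ge2$, over finite sets $\mathcal O$ and $\mathcal A$, where $|\mathcal A|=A$. The total reward is a known function of the episode with values in $[0,1]$. The goal is a policy $\hat\pi$ with $V^*-V^{\hat\pi}\le\epsilon$.

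For a model $f$ and a history $\tau$, let $f(\tau)$ be the product of the conditional probabilities of its observations. For a policy $\pi$, let $\pi(\tau)$ be the product of the probabilities of its actions. Then $\mathbb P_f^\pi(\tau)=\pi(\tau)f(\tau)$. We identify policies with these weights. A mixture of policies is a policy whose weight is the average of their weights.

**Cuts and rank.** A *cut* $h\in\{0,\dots,H\}$ divides an episode into a history $\tau$ of length $h$ and a future $\omega$. The predictive state is $q^f_\tau(\omega)=f(\tau\omega)/f(\tau)$, taken to be zero if $f(\tau)=0$. The *rank* of $f$ is the largest dimension spanned by the predictive states at one cut. This is the PSR rank of Zhan et al.

**Roll-ins and probes.** A *roll-in* $\mu$ is a policy for the steps before the cut. A *probe* $\nu$ is a policy for the remaining steps that ignores everything before the cut. We write $\circ$ for concatenation.

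A *signed roll-in* is a vector $\xi$ with $|\xi|\le\mu$ for some roll-in $\mu$. A *signed probe* is a vector $v$ with $|v|\le\nu$ for some probe $\nu$. Both sets are compact, convex and symmetric. Define
$$f[\xi,v]=\sum_{\tau,\omega}\xi(\tau)f(\tau\omega)v(\omega),\qquad \|\xi\|_\nu=\max_{|v|\le\nu}f[\xi,v],\qquad \|v\|_\mu=\max_{|\xi|\le\mu}f[\xi,v].$$
Thus $f[\xi,v]$ is the expected product of a bounded statistic of the history and a bounded statistic of the future. The seminorm $\|\xi\|_\nu$ measures how much of $\xi$ the probe $\nu$ detects, and $\|v\|_\mu$ measures how much of $v$ the roll-in $\mu$ excites. They are linear in $\nu$ and $\mu$, respectively. A star marks quantities computed in the true model $f^*$.

We often use *barycentric spanners* (Awerbuch and Kleinberg, 2008): a compact subset of a finite-dimensional space contains a basis of its span in which all its elements have coordinates in $[-1,1]$.

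### 2.2 Function Approximation

The learner has a model class $\mathcal F$. Following Zhan et al., an $\epsilon$-bracket is a pair of functions $g_1(\pi,\cdot),g_2(\pi,\cdot)$ on episodes whose $\ell_1$ distance is at most $\epsilon$ for every $\pi$. It contains $f$ if $g_1(\pi,\cdot)\le\mathbb P_f^\pi\le g_2(\pi,\cdot)$ for every $\pi$. Let $\mathcal N(\epsilon)$ be the least number of $\epsilon$-brackets covering $\mathcal F$. In particular, $\mathcal N(\epsilon)\le|\mathcal F|$.

## 3 Algorithm: HERON

We call the algorithm **H**istory and t**E**st discove**R**y by bisecti**ON**. At each cut it starts from a base roll-in $\mu_h$, whose last action is uniform, and a base probe $\nu_h$. The policies $\mu_0$ and $\nu_H$ are empty. It is also told a set $\mathcal R\subseteq[H-1]$ of cuts at which $\nu_h$ runs core tests. Without prior knowledge, one takes uniformly random base policies and $\mathcal R=\emptyset$.

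**Windows.** We arrange intervals of cuts in a tree with root $[0,H]$. If $\mathcal R\ne\emptyset$, the root is split at all cuts of $\mathcal R$. Every remaining window $[j,l]$ with $l-j\ge2$ is bisected at $\lfloor(j+l)/2\rfloor$. Each cut in $[H-1]$ then splits exactly one window.

Let $w$ be the length of the longest run of consecutive cuts in $[H-1]\setminus\mathcal R$. The tree has height at most
$$\ell=\lceil\log_2(w+1)\rceil+\mathbf 1\{\mathcal R\ne\emptyset\}.$$
We call the $2H+1$ windows of the form $[h,h]$ or $[h-1,h]$ *short*.

**Algorithm 1 (HERON).** The inputs are $n,K,\beta$. Set $\mathcal B^0=\mathcal F$, $\mu_h^1=\mu_h$ and $\nu_h^1=\nu_h$. For $k=1,\dots,K$:

1. **Trajectory collection.** Put $\bar\mu_h=\frac1k\sum_{i\le k}\mu_h^i$ and $\bar\nu_h=\frac1k\sum_{i\le k}\nu_h^i$. For every short window $[j,l]$, run each of $\mu_j^k\circ\mathrm{Unif}\circ\bar\nu_l$ and $\bar\mu_j\circ\mathrm{Unif}\circ\nu_l^k$ for $n$ episodes. The uniform action is absent when $j=l$.

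2. **Estimation.** With $L_k$ the log-likelihood of all data so far, set
$$\mathcal B^k=\Big\{f\in\mathcal B^{k-1}:L_k(f)\ge\sup_{f'\in\mathcal B^{k-1}}L_k(f')-\beta\Big\}.$$

3. **Discovery at cuts in $\mathcal R$.** Choose $f_1,f_2\in\mathcal B^k$ and $\pi$ maximizing $\|\mathbb P_{f_1}^\pi-\mathbb P_{f_2}^\pi\|_1$. For $h\in\mathcal R$, let $\hat\mu_h^k$ be the first $h$ steps of $\pi$.

4. **Discovery at the other cuts.** For each window $[j,l]$ bisected at $m$, maximize $f_1[\xi,v]-f_2[\xi,v]$ at cut $m$ over
   - models $f_1,f_2\in\mathcal B^k$,
   - roll-ins $\mu'=\bar\mu_j\circ\pi'$ and probes $\nu'=\pi''\circ\bar\nu_l$,
   - vectors $|\xi|\le\mu'$ and $|v|\le\nu'$.

   Let $\hat\mu_m^k$ be $\mu'$ with its last action made uniform, and let $\hat\nu_m^k=\nu'$.

5. **Update.** Any $\hat\mu_h^k$ or $\hat\nu_h^k$ not yet defined equals the base policy. Set $\mu_h^{k+1}=(\mu_h+\hat\mu_h^k)/2$ and $\nu_h^{k+1}=(\nu_h+\hat\nu_h^k)/2$.

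Return any $\hat f\in\mathcal B^K$ and an optimal policy $\hat\pi$ of $\hat f$.

If a maximum is not attained, a choice within a factor of two of the supremum changes only constants. Like the algorithm of Zhan et al., HERON is not computationally efficient.

**Comparison with Liu et al. (2022b).** Items 2 and 3 follow their reward-free algorithm, in which the probes stay fixed. Item 4 enlarges both the roll-ins and the probes, and item 1 tries all their combinations.

## 4 Main Result

We first express the existing assumption in our notation.

**Definition 1 (regular cut).** A model is *$\Lambda$-regular* at cut $h$ if $|f[\xi,v]|\le\Lambda\|\xi\|_{\nu_h}$ for all signed roll-ins $\xi$ and signed probes $v$.

An $\alpha$-regular PSR is $(U/\alpha)$-regular at every cut in $[H-1]$ (Lemma 5).

Now suppose the learner holds a roll-in $\mu$ and a probe $\nu$, and considers new ones $\mu'$ and $\nu'$. For $C\ge1$, their *novelty* $\mathrm{Nov}_C(\mu',\nu'\mid\mu,\nu)$ is the largest of three nonnegative numbers:
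$$\max_{\mathcal O'\subseteq\mathcal O}\big\{\mathbb P_f^{\mu'}(o_h\in\mathcal O')-C\,\mathbb P_f^{\mu}(o_h\in\mathcal O')\big\},$$
$$\max_{|v|\le\nu}\big\{\|v\|_{\mu'}-C\|v\|_\mu\big\},\qquad\max_{|\xi|\le\mu}\big\{\|\xi\|_{\nu'}-C\|\xi\|_\nu\big\}.$$
Each records something visible when only *one* policy is changed. The new roll-in may produce new observations, or new states as seen by the old probe. The new probe may distinguish old states that the old probe confuses.

Call $(\mu,\nu)$ *admissible* if $\mu\ge\mu_h/2$, $\nu\ge\nu_h/2$ and the last action of $\mu$ is uniform.

**Definition 2 (lock-free cut).** A model is *$\Lambda$-lock-free* at cut $h$ if
$$|f[\xi,v]|\le\Lambda\Big(C\|\xi\|_\nu+C\|v\|_\mu+\mathrm{Nov}_C(\mu',\nu'\mid\mu,\nu)\Big)\tag{1}$$
for all admissible $(\mu,\nu)$, all $C\ge1$, all roll-ins $\mu'$ and probes $\nu'$, and all $|\xi|\le\mu'$, $|v|\le\nu'$.

**Remark.** A violation of (1) is a roll-in and a probe that matter together although neither shows anything alone. The two halves of a secret combination behave in this way. A $\Lambda$-regular cut is $2\Lambda$-lock-free because of the first term alone. Like regularity, lock-freeness concerns one model at one step.

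**Assumption 1.** For some $\Lambda\ge1$, every $f\in\mathcal F$ is $\Lambda$-regular at the cuts in $\mathcal R$ and $\Lambda$-lock-free at the other cuts in $[H-1]$.

**Assumption 2.** We have $f^*\in\mathcal F$, and every $f\in\mathcal F$ has rank at most $d$.

Given $\Lambda$ and $d$, it suffices that $f^*$ meets these conditions, since models that violate them can be discarded.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix an integer $n\ge1$ and $\delta\in(0,1)$, and set*
$$K=\lceil16dH\log_2(2dHn)\rceil,\qquad T=2(2H+1)Kn,\qquad\beta=1+\log\frac{2\mathcal N(1/T)}\delta .$$
*HERON uses $T$ episodes, and with probability at least $1-\delta$,*
$$V^*-V^{\hat\pi}\le\max_\pi\|\mathbb P_{\hat f}^\pi-\mathbb P_{f^*}^\pi\|_1\le\Gamma\sqrt{\frac{A\beta}n},\qquad\Gamma=\begin{cases}c\Lambda,&w=0,\\(c\Lambda A^3K^4)^{\ell},&w\ge1.\end{cases}$$

Exploration does not use the reward, so the guarantee holds for all reward functions at once. Solving for $n$ gives the sample complexity.

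**Corollary 1.** *Let $\mathcal F$ be finite, $\beta=1+\log(2|\mathcal F|/\delta)$ and $\epsilon\in(0,1)$. Under Assumptions 1 and 2, HERON finds an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$\tilde O\big(dAH^2\Lambda^2\beta/\epsilon^2\big)\ \text{ episodes if }w=0,$$
$$\big(\Lambda AdH\log(2\beta/\epsilon)\big)^{O(\log(w+2))}\,\beta/\epsilon^2\ \text{ episodes in general.}$$

The logarithmic exponent cannot be removed.

**Theorem 2.** *Let $D\ge1$ and $\kappa\ge8$ be integers. There are known base policies and a class satisfying Assumptions 1 and 2 with $\mathcal R=\emptyset$ and*
$$H=2^D\lceil2D\log_2\kappa\rceil+3,\quad A=4,\quad d,|\mathcal O|\le2\cdot4^D+3,\quad\Lambda=16\kappa4^D,\quad|\mathcal F|\le2^H,$$
*for which the following holds. Any algorithm that, on every model in the class, finds a $1/8$-optimal policy with probability at least $3/4$ needs at least $(\kappa/2)^{2D}$ episodes.*

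The proof is in Appendix C. Two choices of $\kappa$ are of interest.

- With $\kappa=2^{D+2}$, all parameters are $2^{O(D)}$ and the lower bound exceeds $2^{2D^2}$. Hence, if $M$ bounds $d,A,H,\Lambda,\log|\mathcal F|$ and $1/\epsilon$, the minimax sample complexity at confidence $3/4$ is $M^{\Theta(\log M)}$.
- With $\kappa=2^{D^2}$ and $D\to\infty$, both theorems give $\Lambda^{(2\pm o(1))\log_2H}$. So the leading constant in the exponent of $\Lambda$ is also optimal.

**Proof techniques of Theorem 1.** The obstacle is error amplification: applying (1) once per step would multiply the error by $\Lambda^H$. We instead bound the error on a window by a polynomial factor times the error on its two halves. To do so, we subtract from a candidate roll-in and probe the parts explained by earlier ones, as in a Schur complement, and apply (1) to the residuals. The error is then amplified only $\ell$ times.

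**Comparison with existing works on PSRs.** For $\alpha$-regular PSRs with $w=0$, we match the rate of Chen et al. (2022) and do not improve it. The gain is that any cut may be removed from $\mathcal R$, after which its core tests and their conditioning no longer enter the bound. Earlier theorems can bridge a run of $w$ such cuts by listing all action sequences through it, which costs a factor of at least $A^w$. Section 6.2 gives a family on which no choice of core tests avoids an exponential cost.

## 5 Proof of Theorem 1

For a fixed round $k$, let $\Pi_{j,l}$ be the set of policies $\bar\mu_j\circ\pi'\circ\bar\nu_l$. Here $\pi'$ controls steps $j+1,\dots,l$ and may use the whole history. Put
$$\Delta_{j,l}=\sup_{f_1,f_2\in\mathcal B^k}\ \max_{\pi\in\Pi_{j,l}}\|\mathbb P_{f_1}^\pi-\mathbb P_{f_2}^\pi\|_1 .$$
The sets $\mathcal B^k$ are nested, so it suffices to bound $\Delta_{0,H}$ in one round. By construction,
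$$\bar\mu_h\ge\frac{\mu_h}2,\qquad\bar\nu_h\ge\frac{\nu_h}2,\qquad\sum_{i<k}\hat\mu_h^i\le2k\bar\mu_h,\qquad\sum_{i<k}\hat\nu_h^i\le2k\bar\nu_h.\tag{2}$$

The proof has four steps. We bound the error on short windows, select a round in which nothing new is discovered, pass across lock-free cuts, and pass across regular cuts.

### 5.1 Step 1: Bound the Error on Short Windows

Let
$$\mathsf h_f(\pi)=\sum_{\tau_H}\pi(\tau_H)\Big(\sqrt{f(\tau_H)}-\sqrt{f^*(\tau_H)}\Big)^2$$
be the squared Hellinger distance. It is linear in $\pi$. The following standard lemma is proved in Appendix A.

**Lemma 1.** *With probability at least $1-\delta$, the following holds for every $k$. We have $f^*\in\mathcal B^k$, and $\sum_t\mathsf h_f(\pi_t)\le6\beta$ for every $f\in\mathcal B^k$, where the sum runs over the episodes of the first $k$ rounds.*

Condition on this event. Define $\eta=\sqrt{6A\beta/n}$ and $\mathsf h_{j,l}=\max_{\pi\in\Pi_{j,l}}\mathsf h_f(\pi)$.

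Fix a short window and $i,i'\le k$. In round $\max(i,i')$, the policy $\mu_j^i\circ\mathrm{Unif}\circ\nu_l^{i'}$ receives total weight at least $n/k$. The policies run for this window therefore sum to at least $nk\,\bar\mu_j\circ\mathrm{Unif}\circ\bar\nu_l$. Replacing the uniform action by an arbitrary one costs a factor $A$. Together with $\|\mathbb P_f^\pi-\mathbb P_{f^*}^\pi\|_1\le2\sqrt{\mathsf h_f(\pi)}$, this gives, for every $f\in\mathcal B^k$,
$$k\sum_{[j,l]\text{ short}}\mathsf h_{j,l}\le\eta^2,\qquad\Delta_{j,l}\le4\eta\ \text{ for every short }[j,l].\tag{3}$$

### 5.2 Step 2: Select a Round without Discoveries

**Lemma 2.** *Let $p\in\{1,2\}$. Consider at most $2H$ sequences $(z^g_k)_{k\le K}$, indexed by $g$, of finitely supported random vectors in $[-1,1]^d$. There are a round $k$ and numbers $\sigma_g\ge0$ with $\sum_g\sigma_g^p\le1$ such that, for every $g$ and every seminorm $N\le B\|\cdot\|_1$,*
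$$\mathbb EN(z_k^g)\le\sigma_g\Big[\Big(\sum_{i<k}\mathbb EN(z_i^g)^p\Big)^{1/p}+\frac B{\sqrt{Hn}}\Big].$$

Appendix B gives the proof. The case $p=2$ is a form of the generalized eluder argument of Chen et al. (2022). The case $p=1$ borrows the reweighting behind Lewis weights (Cohen and Peng, 2015).

At each cut, fix a barycentric spanner $b_1,\dots,b_{d'}$ of the true predictive states, where $d'\le d$. Identify these states with their coordinates, padded with zeros. We apply Lemma 2 to the following sequences.

- For $t\in\mathcal R$, take the state $q^*_{\tau_t}$ under $\hat\mu_t^k$.
- For a bisection cut $m$, take the state $q^*_{\tau_{m-1}}$ under $\hat\mu_m^k$.
- For a bisection cut $m$, let $y_\omega=(b_a(\omega))_{a\le d'}$ at that cut. Take the vector $y_\omega/\|y_\omega\|_1$, with $\omega$ drawn with probability $\hat\nu_m^k(\omega)\|y_\omega\|_1/d'$.

The last probabilities sum to one because $\sum_\omega\nu(\omega)b_a(\omega)=1$ for every probe $\nu$.

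We use $p=2$ if $w=0$, and $p=1$ otherwise. The lemma is deterministic, so it applies to the realized run of the algorithm. From now on, $k$ is the round it provides.

### 5.3 Step 3: Pass across a Lock-Free Cut

**Lemma 3.** *Let $[j,l]$ be bisected at $m$, and let $\mathcal E=\max\{\Delta_{j,m},\Delta_{m,l},4\eta\}$. Then $\Delta_{j,l}\le c\Lambda A^3K^4\mathcal E$.*

*Proof.* Let $f_1,f_2,\mu',\nu',\xi,v$ be the maximizer chosen for this window. Write $\bar\mu,\bar\nu$ for the averages at cut $m$. They form an admissible pair.

**Reduction to one roll-in and one probe.** We claim that
$$\Delta_{j,l}\le2d\,\big(f_1[\xi,v]-f_2[\xi,v]\big).\tag{4}$$
Take $f,f'\in\mathcal B^k$ and $\pi\in\Pi_{j,l}$. Put $G(\tau,u)=\sum_\omega(f-f')(\tau\omega)u(\omega)$. Let $\mathcal V$ be the compact set of signed probes dominated by some probe $\pi''\circ\bar\nu_l$. Choosing signs and conditioning on the history at cut $m$ gives
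$$\|\mathbb P_f^\pi-\mathbb P_{f'}^\pi\|_1=\sum_\tau\pi(\tau)G(\tau,u_\tau)\qquad\text{for some }u_\tau\in\mathcal V.$$
The vectors $G(\cdot,u)$ span a space of dimension at most $2d$. A spanner therefore gives $u^1,\dots,u^{2d}\in\mathcal V$ with $|G(\tau,u)|\le\sum_a|G(\tau,u^a)|$ for all $\tau$ and all $u\in\mathcal V$. Each sum $\sum_\tau\pi(\tau)|G(\tau,u^a)|$ is a feasible value in item 4 of the algorithm. This proves (4).

**Coverage in the true model.** Put $C=2AK$. For every signed probe $v''$, signed roll-in $\xi''$ and set $\mathcal O'$, we claim that
$$\begin{aligned}\|v''\|^*_{\mu'}&\le C\|v''\|^*_{\bar\mu}+C\eta,\\ \mathbb P_{f^*}^{\mu'}(o_m\in\mathcal O')&\le C\,\mathbb P_{f^*}^{\bar\mu}(o_m\in\mathcal O')+C\eta,\\ \|\xi''\|^*_{\nu'}&\le C\|\xi''\|^*_{\bar\nu}+C\eta.\end{aligned}\tag{5}$$
If the last action of $\mu$ is uniform, then $\|v''\|_\mu^*=\mathbb E_{f^*}^\mu N(q^*_{\tau_{m-1}})$, where
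$$N(x)=\frac1A\sum_{o,a}\Big|\sum_\omega x(o,a,\omega)v''(\omega)\Big|.$$
This seminorm is at most one on each basis state, so we may take $B=1$. Lemma 2, (2) and $\mu'\le A\hat\mu_m^k$ give the first line.

The second line follows in the same way. There $N(x)$ is the absolute value of the mass that $x$ assigns to the event $o_m\in\mathcal O'$.

For the third line, let $x\in[-1,1]^{d'}$ be the coordinate vector of $\sum_\tau\xi''(\tau)f^*(\tau)q^*_\tau$. Then $\|\xi''\|^*_\nu=\sum_\omega\nu(\omega)|\langle x,y_\omega\rangle|$. Apply Lemma 2 to the probe sequence with $N(z)=d'|\langle x,z\rangle|$ and $B=d\le C$. This proves (5).

**Residuals.** By (5), every signed probe $v''$ satisfies
$$\min_{|\hat\xi|\le C\bar\mu}f^*[\xi-\hat\xi,v'']\le\|v''\|^*_{\mu'}-C\|v''\|^*_{\bar\mu}\le C\eta .$$
The minimax theorem gives a single $\hat\xi$ that works for all $v''$. Arguing symmetrically for $v$, we obtain $|\hat\xi|\le C\bar\mu$ and $|\hat v|\le C\bar\nu$ whose residuals $\xi^\circ=\xi-\hat\xi$ and $v^\circ=v-\hat v$ satisfy
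$$|f^*[\xi^\circ,v'']|\le C\eta,\qquad|f^*[\xi'',v^\circ]|\le C\eta\tag{6}$$
for all signed probes $v''$ and signed roll-ins $\xi''$. Moreover $|\xi^\circ|\le(1+C)\mu^\circ$ and $|v^\circ|\le(1+C)\nu^\circ$, where
$$\mu^\circ=\frac{\mu'+C\bar\mu}{1+C},\qquad\nu^\circ=\frac{\nu'+C\bar\nu}{1+C}.$$

**Transfer to a candidate model.** Fix $f\in\mathcal B^k$. Then
$$\|\mathbb P_f^\pi-\mathbb P_{f^*}^\pi\|_1\le\mathcal E\qquad\text{for }\pi\in\{\mu'\circ\bar\nu,\ \bar\mu\circ\nu',\ \bar\mu\circ\bar\nu\},\tag{7}$$
because these policies lie in $\Pi_{j,m}$, $\Pi_{m,l}$ and $\Pi_{m,m}$, respectively.

The novelty of $(\mu',\nu')$ relative to $(\bar\mu,\bar\nu)$ involves only these three policies. By (5) and (7), its value in $f$ is at most $C\eta+\mathcal E+C\mathcal E\le3C\mathcal E$. Each expression maximized in the definition of novelty is affine in the new policy, and is nonpositive when the new policy equals the old one. Hence, in $f$,
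$$\mathrm{Nov}_C(\mu^\circ,\nu^\circ\mid\bar\mu,\bar\nu)\le\frac{3C\mathcal E}{1+C}\le3\mathcal E .$$
Likewise, (6) and (7) give $\|\xi^\circ\|_{\bar\nu}\le3C\mathcal E$ and $\|v^\circ\|_{\bar\mu}\le3C\mathcal E$ in $f$. Applying (1) to $\xi^\circ/(1+C)$ and $v^\circ/(1+C)$ yields
$$|f[\xi^\circ,v^\circ]|\le(1+C)^2\Lambda(6C+3)\mathcal E\le36\Lambda C^3\mathcal E .$$

**Combining the bounds.** Let $g=f-f^*$. By bilinearity,
$$g[\xi,v]=f[\xi^\circ,v^\circ]-f^*[\xi^\circ,v^\circ]+g[\xi,\hat v]+g[\hat\xi,v]-g[\hat\xi,\hat v].$$
By (6), the second term is at most $2C^2\mathcal E$ in absolute value. By (7), the last three are at most $C\mathcal E$, $C\mathcal E$ and $C^2\mathcal E$. Therefore $|g[\xi,v]|\le41\Lambda C^3\mathcal E$. Applying this to $f_1$ and $f_2$, and using (4) and $d\le K$, completes the proof. ∎

### 5.4 Step 4: Pass across the Regular Cuts

This step adapts the telescoping argument of Chen et al. (2022). In place of their operators we use link functions, in the spirit of Uehara et al. (2022).

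**Lemma 4.** *Suppose $\mathcal R\ne\emptyset$. Let $\mathcal E$ be the maximum of $4\eta$ and the values $\Delta_{t,t'}$ over the children of the root. If $w\ge1$, then $\Delta_{0,H}\le c\Lambda K\mathcal E$. If $w=0$, then $\Delta_{0,H}\le c\Lambda\eta$.*

*Proof.* Let $\pi$ be the policy chosen in item 3. It suffices to bound $\|\mathbb P_f^\pi-\mathbb P_{f^*}^\pi\|_1$ for each $f\in\mathcal B^k$. Put $\varphi=\operatorname{sign}(f-f^*)$ on episodes, and $v_\tau(\omega)=\pi(\omega\mid\tau)\varphi(\tau\omega)$.

Let $\tau$ be a history at a cut $t\in\mathcal R$. By regularity, $|\langle v_\tau,x\rangle|\le\Lambda\sum_\omega\nu_t(\omega)|x(\omega)|$ on the span of the predictive states of $f$. The Hahn–Banach theorem gives a vector $\psi_\tau$ with
$$|\psi_\tau|\le\Lambda\nu_t,\qquad\langle\psi_\tau,q^f_{\tau'}\rangle=\langle v_\tau,q^f_{\tau'}\rangle\quad\text{for all }\tau'.$$
The same properties hold at cut $0$ with $\psi_\emptyset=\mathbb E_f^\pi[\varphi]\,\nu_0$, and at cut $H$ with $\psi_\tau=\varphi(\tau)$.

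Define $\Phi_t=\mathbb E_{f^*}^\pi\langle\psi_{\tau_t},q^*_{\tau_t}\rangle$. Then $\Phi_0-\Phi_H=\|\mathbb P_f^\pi-\mathbb P_{f^*}^\pi\|_1$.

For a child $[t,t']$, let $s$ denote the segment between the two cuts, and set
$$u_\tau(s\omega)=\pi(s\mid\tau)\psi_{\tau s}(\omega)-\psi_\tau(s\omega),\qquad N(x)=\max_\tau|\langle u_\tau,x\rangle|.$$
Then
$$|\Phi_{t'}-\Phi_t|=\big|\mathbb E_{f^*}^\pi\langle u_{\tau_t},q^*_{\tau_t}\rangle\big|\le\mathbb E_{f^*}^\pi N(q^*_{\tau_t}).$$
Since $v_\tau(s\omega)=\pi(s\mid\tau)v_{\tau s}(\omega)$, each $u_\tau$ annihilates all predictive states of $f$ at cut $t$. Also $|u_\tau|\le2\Lambda\rho_\tau$ for the probe $\rho_\tau=\frac12\big(\pi(\cdot\mid\tau)\circ\nu_{t'}+\nu_t\big)$. In particular, Lemma 2 applies to $N$ with $B=2\Lambda$.

Fix a history $\tau'$, and let $\rho=\rho_\tau$ for a $\tau$ attaining $N(q^*_{\tau'})$. We claim that
$$f^*(\tau')N(q^*_{\tau'})\le2\Lambda\sum_\omega\rho(\omega)\,|f-f^*|(\tau'\omega),$$
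$$f^*(\tau')N(q^*_{\tau'})^2\le16\Lambda^2\sum_\omega\rho(\omega)\big(\sqrt f-\sqrt{f^*}\big)^2(\tau'\omega).$$
The first inequality follows directly from the annihilation property.

For the second, annihilation gives $N(q^*_{\tau'})\le2\Lambda\sum_\omega\rho\,|q^*_{\tau'}-q^f_{\tau'}|$. Let $\vartheta$ be the angle between $a=\sqrt{\rho f^*(\tau'\cdot)}$ and $b=\sqrt{\rho f(\tau'\cdot)}$. Cauchy–Schwarz bounds the last sum by $2\sin\vartheta$, while $\|a-b\|_2^2\ge f^*(\tau')\sin^2\vartheta$. If $a=0$ or $b=0$, the inequality is immediate.

By (2), $\rho_\tau\le\pi(\cdot\mid\tau)\circ\bar\nu_{t'}+\bar\nu_t$. Summing over $\tau'$ with weights $\bar\mu_t$ gives
$$\mathbb E_{f^*}^{\bar\mu_t}N\le2\Lambda(\Delta_{t,t'}+\Delta_{t,t})\le4\Lambda\mathcal E,\qquad\mathbb E_{f^*}^{\bar\mu_t}N^2\le16\Lambda^2(\mathsf h_{t,t'}+\mathsf h_{t,t}).$$

There is only one history at cut $0$, so the first child contributes at most $4\Lambda\mathcal E$. If $w\ge1$, Lemma 2 and (2) bound the total contribution of the other children by $8K\Lambda\mathcal E+2\Lambda\eta$. If $w=0$, then $\mathcal E=4\eta$, and their total contribution is at most
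$$\sum_t\sigma_t\Big[\Lambda\sqrt{32k(\mathsf h_{t,t+1}+\mathsf h_{t,t})}+\frac{2\Lambda}{\sqrt{Hn}}\Big]\le8\Lambda\eta ,$$
by Cauchy–Schwarz and (3). ∎

If $w=0$, Lemma 4 is the bound claimed in Theorem 1. Otherwise we start from (3) at the leaves and apply Lemmas 3 and 4 up the tree, which gives $\Delta_{0,H}\le4\eta(c\Lambda A^3K^4)^\ell$.

Both $\hat f$ and $f^*$ lie in $\mathcal B^k$, so the estimation bound follows. The value of any policy differs between two models by at most half their $\ell_1$ distance. Applying this to $\hat\pi$ and to an optimal policy proves Theorem 1. ∎

## 6 Examples

### 6.1 Regular PSRs

Zhan et al. take known core tests with at most $U$ action sequences. They choose histories whose predictive states form a basis, and let $K_h$ be the matrix of core-test probabilities given those histories. The PSR is *$\alpha$-regular* if $\|K_h^\dagger\|_{1\to1}\le1/\alpha$ for all $h$. Let $\nu_h$ play a uniformly chosen core action sequence and then act arbitrarily.

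**Lemma 5.** *An $\alpha$-regular PSR is $(U/\alpha)$-regular at every cut in $[H-1]$.*

*Proof.* Let $x=\sum_\tau\xi(\tau)f(\tau)q_\tau^f$. Let $z$ be its coordinates in the chosen basis, and let $y=K_hz$ be its core-test values. Then $|f[\xi,v]|\le\|z\|_1\le\|y\|_1/\alpha$. Tests sharing an action sequence are disjoint events, so $\|y\|_1\le U\|\xi\|_{\nu_h}$. ∎

**Corollary 2.** *For a realizable class of $\alpha$-regular PSRs of rank at most $d$, HERON finds an $\epsilon$-optimal policy from $\tilde O(dAU^2H^2\beta/(\alpha^2\epsilon^2))$ episodes.*

The B-stability condition of Chen et al. (2022), with parameter $\Lambda_{\mathsf B}\ge1$, implies $|f[\xi,v]|\le\Lambda_{\mathsf B}\|y\|_1$. It therefore implies $U\Lambda_{\mathsf B}$-regularity at every cut in $[H-1]$.

### 6.2 Intermittently Decodable POMDPs

Consider a POMDP with $S$ latent states in which $(s_{h+1},o_{h+1})$ is drawn jointly given $(s_h,a_h)$.

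**Definition 3.** The POMDP is *$\gamma$-intermittently decodable* if there are unknown maps $\phi_h$ such that $\phi_h(o_h)\in\{s_h,\perp\}$ almost surely and
$$\mathbb P\big(\phi_h(o_h)\ne\perp\mid s_{h-1},a_{h-1},s_h\big)\ge\gamma .$$
For $h=1$, we condition only on $s_1$.

The case $\gamma=1$ includes block MDPs (Du et al., 2019). For $\gamma<1$, failures may depend on the hidden transition, as when a camera blurs during certain motions. The observed transitions may then be unrepresentative of the unobserved ones.

**Lemma 6.** *Such a POMDP has rank at most $SA$. For any base policies, it is $(A/\gamma)$-lock-free at every cut in $[H-1]$.*

*Proof.* The future depends on the past only through $(s_h,a_h)$, which bounds the rank.

Let $u(s,a)\in[-1,1]$ be the expected value of the statistic of $v$ given $(s_h,a_h)=(s,a)$. Put $\bar u(s)=\max_a|u(s,a)|$ and $m^\mu(s)=\mathbb P^\mu(\phi_h(o_h)=s)$. Since $\mathbb P^{\mu'}(s_h=s)\le m^{\mu'}(s)/\gamma$,
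$$|f[\xi,v]|\le\frac1\gamma\sum_sm^{\mu'}(s)\bar u(s)\le\frac1\gamma\Big(C\sum_sm^\mu(s)\bar u(s)+\sum_s\big(m^{\mu'}(s)-Cm^\mu(s)\big)_+\Big).$$
The last sum is at most the novelty. A decoded history determines $s_h$, and the last action of $\mu$ is uniform. Hence $\sum_sm^\mu(s)\bar u(s)\le A\|v\|_\mu$, and (1) follows. ∎

**Corollary 3.** *For a finite realizable class of $\gamma$-intermittently decodable POMDPs, HERON with uniformly random base policies finds an $\epsilon$-optimal policy from*
$$\big(SAH\gamma^{-1}\log(2\beta/\epsilon)\big)^{O(\log H)}\,\beta/\epsilon^2$$
*episodes. The bound has no explicit dependence on $|\mathcal O|$.*

**Comparison with Zhan et al. (2022) and Chen et al. (2022).** Their bounds can be exponential on this class, whatever core tests are supplied. Take $H=2L+2$, actions $\{0,1\}$, states $\{0,1,\mathsf{dead}\}$ and a secret $\theta\in\{0,1\}^H$.

- The initial state is $1$ and is shown. The state $\mathsf{dead}$ is absorbing and always shown.
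- At steps $h\le L$, action $\theta_h$ keeps the state and the other action leads to $\mathsf{dead}$. The new state is shown.
- At later steps, with probability $1/H$ a live state $s$ is replaced by a fair coin, which is shown. Otherwise it becomes $s\cdot\mathbf 1\{a_h=\theta_h\}$ and the observation is $\perp$.
- As an exception, the final state $s_H$ is always shown.

Here $\gamma\ge1/(2H)$, so Corollary 3 gives $H^{O(\log H)}$ episodes for constant $\epsilon$ and $\delta$.

Now fix any roll-in $\mu$ and probe $\nu$ at cut $L+1$. Let $\xi$ put weight $1/2$ on the history that follows $\theta$, and weight $-1/2$ on that history with its last action flipped. Let $v$ follow $\theta$, with statistic $\mathbf 1\{o_H=1\}$. Then
$$f_\theta[\xi,v]=\tfrac12(1-1/H)^{L+1}\ge\tfrac14 .$$
With shared coins, the two histories lead to different observations only if the probe guesses the remaining $L$ bits. Similarly, $\|v\|_\mu$ is at most the probability that $\mu$ guesses the first $L$ bits. Averaging over $\theta$ shows that some model has
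$$\|\xi\|_\nu+\|v\|_\mu\le2^{1-L}.$$
Thus no fixed probe reveals this direction, and no fixed roll-in covers it. By Section 6.1, both $U/\alpha$ and $U\Lambda_{\mathsf B}$ are at least $2^{L-3}$ for every core test set shared by the family. The two earlier bounds contain these quantities as factors.

## 7 Conclusion

PAC learning in low-rank PSRs is possible without known core tests. It suffices that a roll-in and a probe which matter together leave some trace separately. Under this condition the minimax sample complexity is quasi-polynomial, and the same algorithm attains the best known polynomial rate on regular PSRs. Our lower bound does not concern intermittently decodable POMDPs, and we leave open whether that subclass admits a polynomial bound.

## Appendix A: Proof of Lemma 1

This is the usual likelihood argument, as in Liu et al. (2022a). Take a minimal cover by $(1/T)$-brackets and fix one of its upper functions. Let $u_t$ be this function under the policy of episode $t$, and let $P_t$ be the true law of that episode. Then $u_t\ge0$ and $\|u_t\|_1\le1+1/T$. Put $r_t=\sum\sqrt{u_tP_t}$.

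Evaluated on the observed episodes, both
$$\prod_t\frac{u_t}{(1+1/T)P_t}\qquad\text{and}\qquad\prod_t e^{1-r_t}\sqrt{u_t/P_t}$$
are nonnegative supermartingales. For the second, we use $re^{1-r}\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these processes stay below $e^{\beta-1}$ at all times.

The first bound gives $L_k(f)-L_k(f^*)\le\beta$ for all $f$ and $k$. Hence $f^*\in\mathcal B^k$ for all $k$.

Now let $f\in\mathcal B^k$, and let $u$ be its upper bracket. Then $\sum_t\log(P_t/u_t)\le\beta$, so the second bound gives $2\sum_t(1-r_t)\le3\beta-2$. Since $\|\sqrt{u_t}-\sqrt{P_t}\|_2^2\le2(1-r_t)+1/T$, these squared distances sum to at most $3\beta-1$. Finally,
$$\mathsf h_f(\pi_t)\le2\|\sqrt{u_t}-\sqrt{P_t}\|_2^2+2/T,$$
and summing over $t$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $\lambda=1/(dHn)$. For each sequence, define
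$$V_1=\lambda I,\qquad V_{k+1}=V_k+\mathbb E\big[\|z_k\|_{V_k^{-1}}^{p-2}z_kz_k^\top\big],\qquad t_k=\mathbb E\|z_k\|_{V_k^{-1}}^p,$$
where zero vectors contribute nothing. Then $\det V_{k+1}\ge(1+t_k)\det V_k$.

For $p=2$, we have $\|V_{k+1}\|\le\|V_k\|+d$. For $p=1$, we have $\|V_{k+1}\|\le\|V_k\|+\sqrt{d\|V_k\|}$, so $\sqrt{\|V_k\|}$ grows by at most $\sqrt d/2$ per round. In both cases $\|V_{K+1}\|\le dK^2$.

Suppose that $\sum_gt_k^g>1$ in every round. Then the product of the determinants at least doubles in every round, which forces
$$K\le2Hd\log_2(dK^2/\lambda).$$
Put $u=\log_2(2dHn)\ge2$. Since $K\le17dHu$, the logarithm is at most $6u+3<8u$. This contradicts $K\ge16dHu$.

Hence some round $k$ has $\sum_gt_k^g\le1$. Set $\sigma_g=(t_k^g)^{1/p}$. For any vector $x$, put $s=\|x\|_{V_k^{-1}}$ and expand $x=V_kV_k^{-1}x$ as
$$x=\lambda V_k^{-1}x+\sum_{i<k}\mathbb E[c_iz_i],\qquad c_i=\|z_i\|_{V_i^{-1}}^{p-2}\,z_i^\top V_k^{-1}x .$$
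If $p=2$, then $\sum_i\mathbb Ec_i^2\le s^2$. If $p=1$, then $|c_i|\le s$ because $V_i\preceq V_k$. Also $\|\lambda V_k^{-1}x\|_1\le\sqrt{d\lambda}\,s$. The triangle and Hölder inequalities give
$$N(x)\le s\Big[\Big(\sum_{i<k}\mathbb EN(z_i)^p\Big)^{1/p}+B\sqrt{d\lambda}\Big].$$
Average over $x=z_k^g$ and use $\mathbb Es\le\sigma_g$. ∎

## Appendix C: Proof of Theorem 2

We build a signal that can be split at any cut into a part that the base roll-in excites and a part that the base probe detects. Each split loses a factor $\kappa$, and about $D$ splits are needed before the signal appears in a short experiment.

The underlying combinatorics is the logarithmic degree bound for the induction principle (Buss and Pitassi, 1998), in its pebbling form (Chung et al., 2001; de Rezende et al., 2021). We give a direct proof, which also controls the rank. Locks with a revealing action were used for lower bounds by Chen et al. (2023).

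### C.1 A Low-Rank Array

Consider sets $S\subseteq\{0,\dots,2^D\}$ containing $0$. Two sets differ by a *$k$-move* if they are $S$ and $S'=S\cup\{i+1\}$, where $i\in S$, $i+1\notin S$ and $|S'|\le k$. Define
$$\rho(S)=\{j:2j+1\in S\}\cup\{j:2j\in S,\ 2j-1\notin S\},\qquad F(S)=\mathbf 1\{1\notin\rho^D(S)\}.$$

**Lemma 7.** *The function $F$ is unchanged by $(D+1)$-moves. Also $F(\{0\})=1$ and $F(\{0,2^D\})=0$.*

*Proof.* We show that $\rho$ turns a $k$-move into a sequence of at most two $(k-1)$-moves.

If $i$ is odd, then $\rho(S)=\rho(S')$. If $i=2j$, let $Q=\rho(S)\cup\{j\}$. This set has three properties:

- Either $Q=\rho(S)$, or $2j-1\in S$ and hence $j-1\in\rho(S)$.
- Either $Q=\rho(S')$ or $Q=\rho(S')\cup\{j+1\}$. In both cases $j\in\rho(S')$.
- We have $Q\subseteq\{\lfloor s/2\rfloor:s\in S'\}$. The latter set has at most $k-1$ elements, because $2j,2j+1\in S'$.

So $\rho(S),Q,\rho(S')$ is the required sequence. There are no $1$-moves, so $\rho^D$ is unchanged by a $(D+1)$-move. The two values of $F$ follow from $\rho(\{0\})=\{0\}$ and $\rho(\{0,2^k\})=\{0,2^{k-1}\}$ for $k\ge1$. ∎

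Let $\mathcal X_i$ be the family of sets with minimum $0$ and maximum $i$. Let $\mathcal Y_i$ be the family of sets with minimum $i$ and maximum $2^D$. Write $\mathcal X_{\le i}$ and $\mathcal Y_{\ge i}$ for the corresponding unions, and define
$$G(X,Y)=\kappa^{2-|X|-|Y|}\sum_{Z\subseteq Y}(-1)^{|Z|}F(X\cup Z).$$

**Lemma 8.** *Put $\zeta=(2/\kappa)^D$ and $W=2\cdot4^D$. Then:*

1. *$|G|\le1$ and $G(\{0\},\{2^D\})=1$.*
2. *If $X\in\mathcal X_i$ and $Y\in\mathcal Y_i\cup\mathcal Y_{i+1}$, then $|G(X,Y)|\le\zeta$.*
3. *On $\mathcal X_{\le i}\times\mathcal Y_{\ge i}$,*
$$G(X,Y)=\kappa^{\mathbf 1\{i\notin X\}}G(X\cup\{i\},Y)+\kappa^{\mathbf 1\{i\notin Y\}}G(X,Y\cup\{i\}).$$
4. *On $\mathcal X_{\le i}\times\mathcal Y_{\ge i}$, the matrix $G$ has rank at most $W$.*

*Proof.* The alternating sum is at most $2^{|Y|-1}$ in absolute value, so $|G(X,Y)|\le(2/\kappa)^{|X|+|Y|-2}$. Together with Lemma 7, this gives part 1.

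For part 2, pair the subsets $Z$ that differ only in $\min Y$. If $|X|+|Y|\le D+1$, the paired terms cancel by Lemma 7. Otherwise the preceding bound is at most $\zeta$.

For part 3, suppose first that $i\notin Y$. Splitting the subsets of $Y\cup\{i\}$ according to whether they contain $i$ gives the identity. If $i\in Y$, pairing gives $G(X\cup\{i\},Y)=0$, and the identity again holds.

For part 4, scan the indicator of $S$ from left to right, padded with zeros to length $2^{D+1}$. Membership of $j$ in $\rho(S)$ is decided at position $2j+1$, from that bit and the two before it. Chaining $D$ such scanners computes $F$ from the last output bit, using $2D$ bits of memory. Thus $F(X\cup Z)$ depends on $X$ only through the memory before position $i$ and the bit $\mathbf 1\{i\in X\}$. Up to scaling, $G$ has at most $W$ distinct rows. ∎

By part 4, we can choose $X_i^1,\dots,X_i^W\in\mathcal X_i$ forming a barycentric spanner of the rows of $G$ on $\mathcal X_i\times\mathcal Y_{\ge i}$. Likewise, choose $Y_i^1,\dots,Y_i^W\in\mathcal Y_i$ for the columns on $\mathcal X_{\le i}\times\mathcal Y_i$. We pad each list to length $W$, allowing repetitions.

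### C.2 The Models

Let $b=\lceil2D\log_2\kappa\rceil$ and $i(h)=\min\{2^D,\lfloor(h-1)/b\rfloor\}$. For $\theta\in\{0,1\}^H$, define $f_\theta$ as follows.

- **Spaces.** The actions are $\{0,1,\mathsf{load},\mathsf{read}\}$ and the observations are $[W]\cup\{+,-\}$. Until the first $\mathsf{read}$, observations are independent and uniform on $[W]$.
- **Register.** A hidden register starts empty. At step $h$, the action $\mathsf{load}$ sets it to $X_{i(h)}^{o_h}$. The action $\theta_h$ preserves it, and the action $1-\theta_h$ empties it.
- **Reading.** A first $\mathsf{read}$ at step $h+1$ draws a sign, which is shown at all later steps. Its mean is $\frac12G(X,Y_{i(h)}^{o_{h+1}})$ if the register holds $X$, and zero if the register is empty.
- **Reward.** The reward is $\mathbf 1\{o_H=+\}$.

Loading at step $1$, following $\theta$ and reading at step $H-1$ has value $3/4$, by part 1 of Lemma 8.

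The base roll-in plays $0$ until its last action, which is uniform. The base probe reads immediately.

### C.3 Rank and Lock-Freeness

At cut $H-1$ only one observation remains, so that cut is $1$-regular and has rank at most three. Fix a cut $1\le h\le H-2$ and put $i=i(h)$.

Every nonzero predictive state is one of the following: a mixture of the two sign states $q_\pm$, the empty-register state $q_0$, or a state $q_X$ with $X\in\mathcal X_{\le i}$. The laws started from $q_X$ and $q_0$ differ only in the mean of the sign, and only if the register is intact when it is read. Hence $q_X-q_0$ is a linear function of the row $G(X,\cdot)$ on $\mathcal Y_{\ge i}$. The rank is therefore at most $W+3$.

For the same reason, each signed probe $v$ has a vector $r$ on $\mathcal Y_{\ge i}$, independent of $X$, such that
$$\langle v,q_X-q_0\rangle=\tfrac12G(X,r),\qquad\|r\|_1\le1 .$$
Here $G$ is extended bilinearly, and $|r_Y|$ is at most the probability of reading an intact register against $Y$.

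Each signed roll-in $\xi$ yields
$$\sum_\tau\xi(\tau)f(\tau)q_\tau=c_+q_++c_-q_-+c_0q_0+\sum_Xp_X(q_X-q_0),\qquad\|p\|_1\le1 .$$
Evaluating the two base policies gives
$$\|\xi\|_{\nu_h}=|c_+|+|c_-|+\frac1W\sum_{o\in[W]}\max\Big\{|c_0|,\tfrac12|G(p,Y_i^o)|\Big\},$$
$$\|v\|_{\mu_h}\ge\frac12|\langle v,q_0\rangle|+\frac1{4W}\sum_{o\in[W]}|\langle v,q_{X_i^o}\rangle|\ge\frac1{8W}\sum_{o\in[W]}|G(X_i^o,r)| .$$
By the spanner property, $\frac12|G(p,Y)|\le W\|\xi\|_{\nu_h}$ for all $Y\in\mathcal Y_i$, and $\frac12|G(X,r)|\le4W\|v\|_{\mu_h}$ for all $X\in\mathcal X_i$. Part 3 of Lemma 8 now gives
$$|f[\xi,v]|\le|c_+|+|c_-|+|c_0|+\tfrac12|G(p,r)|\le4\kappa W\big(\|\xi\|_{\nu_h}+\|v\|_{\mu_h}\big).$$
Passing to an arbitrary admissible pair costs a factor of two. Thus (1) holds with $\Lambda=8\kappa W=16\kappa4^D$.

### C.4 Indistinguishability

Let $f_0$ be the model in which every sign is fair, and draw $\theta$ uniformly. Fix an episode up to its first read, at step $h+1$, and let $m_\theta$ be the mean of the sign. Set $m_\theta=0$ if there is no read or no earlier load. Otherwise let $j$ be the step of the last load.

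- If $h-j\le b$, then $i(h)-i(j)\le1$. Part 2 of Lemma 8 gives $|m_\theta|\le\zeta/2$.
- If $h-j>b$, then $m_\theta=0$ unless more than $b$ actions match $\theta$. This has probability at most $2^{-b}\le\zeta^2$, and $|m_\theta|\le1/2$ always.

In both cases $\mathbb E_\theta m_\theta^2\le\zeta^2/4$.

The KL divergence from a fair sign to a sign with mean $m$ is $-\frac12\log(1-m^2)$, which is at most $m^2$ when $|m|\le1/2$. Under $f_0$, the interaction is independent of $\theta$. By the chain rule and Pinsker's inequality, the total variation distance between $T$-episode interactions with $f_0$ and $f_\theta$ is at most $\zeta\sqrt{T/8}$ on average over $\theta$.

For a fixed policy $\pi$, we have $V_\theta^\pi\le\frac12+\frac12\mathbb E^\pi|m_\theta|$, and the law of the episode up to the read does not depend on $\theta$. A $1/8$-optimal policy has value at least $5/8$, so it needs $\mathbb E^\pi m_\theta^2\ge1/16$. By Markov's inequality, this holds for at most a fraction $4\zeta^2\le1/4$ of the secrets.

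The average success probability of any algorithm is therefore at most $1/4+\zeta\sqrt{T/8}$. To reach $3/4$, it needs $T\ge2\zeta^{-2}\ge(\kappa/2)^{2D}$. ∎
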